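# Hardness of Termination Analysis for Linear Prob-Solvable Loops with Martingale Guards

Claude

*Autonomous unpublished manuscript*

**Abstract.** Prob-solvable loops are probabilistic loops without conditionals in which each variable depends only on itself and on earlier variables. Moosbrugger, Bartocci, Katoen and Kovács automated four termination proof rules for these loops, using the loop guard as the witness. This paper shows how far such an analysis can be extended. We consider *linear* Prob-solvable loops, which have rational coefficients, given initial values, affine updates with independent random choices, and one linear inequality as guard. We prove that almost sure termination (AST) is $\Pi^0_2$-complete and positive almost sure termination (PAST) is $\Sigma^0_2$-complete for these loops, just as for arbitrary probabilistic programs on a given input. Each lower bound holds for a fixed loop whose guard is a martingale, with only the initial values varying. The bound for PAST holds even among loops that the existing analysis correctly reports as AST. If the martingale has bounded differences, AST is still undecidable. The main tool is a one-sided simulation of a shared coin by independent coins.

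**Keywords:** Probabilistic Programming · Almost Sure Termination · Martingales · Undecidability · Arithmetical Hierarchy

## 1 Introduction

**Classical loop termination.** Restricting the shape of a loop often makes termination decidable. Triangular loops, in which each variable depends only on itself and on earlier variables, are a prominent case. Their termination is decidable over the integers when the updates are affine [5]. Halting on a given input stays decidable when variables depend polynomially on earlier ones [7].

**Termination of probabilistic loops.** A probabilistic program is *almost surely terminating* (AST) if it halts with probability one. It is *positively* so (PAST) if its expected runtime is finite. For general programs on a given input, AST is $\Pi^0_2$-complete and PAST is $\Sigma^0_2$-complete [9].

Prob-solvable loops [1,13] are the probabilistic counterpart of triangular loops. They have no conditionals, and when the guard is ignored, all moments of their variables have computable closed forms. One might therefore expect their termination problems to be much easier.

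**Proof rules for AST and PAST.** Moosbrugger, Bartocci, Katoen and Kovács [13] automate four proof rules for Prob-solvable loops in the tool Amber. For a guard $G>0$, the tool examines the *drift* of $G$, its expected change in one iteration. It also checks two side conditions:

- *Progress:* $G$ drops by at least a fixed amount with at least a fixed probability.
- *Bounded differences:* the change of $G$ in one iteration is bounded.

Figure 1 shows why the drift alone is not enough.

```
x := 10                x := 10, y := 1         x := 10, y := 0
while x > 0:           while x > 0:            while x + y > 0:
  x := x+1 | x-1         y := y/2                x := x-1
                         x := x+y | x-y          y := 2y+2 | 0
      (a)                     (b)                     (c)
```

*Fig. 1. Three loops whose guards have drift zero. A bar denotes a uniform random choice. Loop (a) is AST but not PAST, loop (b) is not AST, and loop (c) is PAST.*

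Loop (a) satisfies both side conditions, and the rules classify it completely. Loop (b) lacks progress, and loop (c) lacks bounded differences. Both are easy to analyse by hand, which suggests replacing the side conditions by an exact analysis.

**Limits of automation.** We show that this is impossible, even when all updates and the guard are linear. Table 1 weakens one condition of each rule. Among the loops satisfying the weakened conditions, the question addressed by the rule is as hard as for arbitrary programs.

| Rule in [13] | Verdict | Conditions on $G$ | Weakening | Result for linear loops |
|---|---|---|---|---|
| RSM | PAST | drift $\le-\epsilon<0$ | drift $<0$ | PAST is $\Sigma^0_2$-complete |
| SM | AST | drift $\le0$, progress | omit progress | AST is $\Pi^0_2$-complete |
| R-AST | not AST | drift $\ge\epsilon>0$, bounded differences | omit bounded differences | AST is $\Pi^0_2$-complete |
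| R-PAST | not PAST | drift $=0$, bounded differences | omit bounded differences | PAST is $\Sigma^0_2$-complete |

*Table 1. The four rules and the results of Theorems 2 and 3.*

**Independent coins.** With polynomial guards, undecidability is easy to obtain. Let counters start at zero and independently increase, pause or reset. Under the guard $P^2>0$, this loop is AST exactly when $P$ has a root in the natural numbers.

The usual way to remove the polynomial is to introduce a variable for each monomial. Those variables must then all follow the same coin. A linear Prob-solvable loop cannot express this, because each assignment makes its own choice and no variable can be multiplied by a stored coin.

Our solution is to let each assignment *guess* a common coin. A wrong guess adds a linear penalty, and all resulting errors have the same sign.

**Main contributions.**

1. A linear loop body that evaluates exponential polynomials with one-sided error (Section 3).
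2. $\Pi^0_2$-completeness of AST and $\Sigma^0_2$-completeness of PAST, each for a fixed linear loop with a martingale guard and varying initial values (Sections 4.1 and 4.2).
3. Undecidability of AST for martingale guards with bounded differences (Section 4.3).
4. $\Sigma^0_2$-completeness of checking a constant asymptotic lower bound in the sense of [13] (Section 4.4).

## 2 Preliminaries

We write $\mathbb N=\{0,1,\dots\}$. For a vector $z$ of natural numbers, $|z|$ is the sum of its entries. The $j$-th unit vector is $\mathbf 1_j$.

### 2.1 Programming Model: Linear Prob-Solvable Loops

**Definition 1 (Linear loop).** A *linear Prob-solvable loop*, or *linear loop*, has variables $x_{(1)},\dots,x_{(m)}$ with rational initial values, and a guard $G>0$ with $G$ affine. Its body assigns the variables in order. The assignment to $x_{(j)}$ picks one of finitely many *branches*
$$x_{(j)}:=a\,x_{(j)}+L(x_{(1)},\dots,x_{(j-1)}),$$
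where the *multiplier* $a$ is a non-negative constant and $L$ is affine. All coefficients and branch probabilities are rational constants. All choices are independent.

This is the degree-one, rational case of [13, Definition 1]. Note that $L$ reads values that have already been updated in the current iteration. All choices in our constructions are uniform, and we write them as $x:=E_1\mid\dots\mid E_l$.

### 2.2 Termination and Martingales

It is convenient to execute the body forever, ignoring the guard. Let $H_i$ be the value of an expression $H$ after $i$ iterations, and let $\mathcal F_i$ be generated by the choices in these iterations. The *looping time* is $T=\inf\{i: G_i\le0\}$. The loop is AST if $\mathbb P(T<\infty)=1$, and PAST if $\mathbb E(T)<\infty$.

Each $\mathbb P(T>i)$ is a computable rational. AST says that these numbers become arbitrarily small, so it is in $\Pi^0_2$. PAST says that their partial sums are bounded, so it is in $\Sigma^0_2$.

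The *drift* $\mathbb E(G_{i+1}-G_i\mid\mathcal F_i)$, called the martingale expression in [13], is an affine function of the current state. A loop has a *martingale guard* if this function is identically zero.

A body is *homogeneous* if no branch has a constant term. *Scaling* it by $\lambda>0$ means multiplying every multiplier by $\lambda$ and leaving the forms $L$ unchanged.

**Lemma 1 (Scaling and means).** Let $v_i$ be the state vector of a homogeneous body.

1. For the same initial values and choices, the body scaled by $\lambda$ has state $\lambda^iv_i$.
2. $\mathbb E(v_{i+1}\mid\mathcal F_i)=Mv_i$ for a rational triangular matrix $M$ that depends only on the body. Its diagonal entries are the mean multipliers.

*Proof.* For (1), use induction on the iteration and on the variable. If $v'$ denotes the updated values, then $\lambda a\cdot\lambda^i x+L(\lambda^{i+1}v')=\lambda^{i+1}(ax+L(v'))$.

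For (2), each choice is independent of the values its branches read. So the expected new value of a variable is its mean multiplier times its old value, plus a linear form in the expected new values of earlier variables. ∎

### 2.3 Exponential Polynomials

Let $(W_e)_{e\in\mathbb N}$ be the standard enumeration of the recursively enumerable sets. Deciding whether $W_e$ is infinite, finite or empty is complete for $\Pi^0_2$, $\Sigma^0_2$ and $\Pi^0_1$, respectively [17].

We use Matiyasevich's single-fold version of the Davis–Putnam–Robinson theorem, with exponentiation to base 2.

**Fact 1 (Single-fold representation [10,8]).** For every recursively enumerable $A\subseteq\mathbb N^2$ there is an integer polynomial $p$ such that
$$p(e,n,x_1,\dots,x_\nu,2^{x_1},\dots,2^{x_\nu})=0$$
has exactly one solution $x\in\mathbb N^\nu$ if $(e,n)\in A$, and no solution otherwise.

Apply this to $A=\{(e,n):n\in W_e\}$, and regard $n,x_1,\dots,x_\nu$ as unknowns. Square the left-hand side. Then add the squares of fresh unknowns until the number of unknowns is a power of two, $2^b$, and index the unknowns by $J=\{0,1\}^b$. This gives functions
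$$Q_e:\mathbb N^J\to\mathbb N\quad\text{with exactly }|W_e|\text{ zeros.}$$
Also put $R_e(z)=|z|\,(Q_e(z)-1)$. Then $R_e(0)=0$, and
$$R_e\text{ is bounded below on }\mathbb N^J\iff W_e\text{ is finite.}\tag{1}$$

Write $\gamma^z=\prod_j\gamma_j^{z_j}$. There are a degree $d$ and a finite set $\mathcal B$ of vectors of positive integers, both independent of $e$, such that all $Q_e$ and $R_e$ lie in
$$\mathcal E=\Big\{\sum_{\gamma\in\mathcal B}p_\gamma(z)\,\gamma^z\ :\ p_\gamma\in\mathbb Q[z],\ \deg p_\gamma\le d\Big\}.$$
Their coefficients are computable from $e$. The space $\mathcal E$ is closed under the substitutions $z\mapsto z-\mathbf 1_j$.

We fix $J$, $d$ and $\mathcal B$ from now on. Let $\Gamma\ge2$ be twice the largest entry of a vector in $\mathcal B$.

## 3 Simulating a Shared Coin

**Example 1 (Guessing a coin).** Suppose earlier variables satisfy $0\le s,t\le K$. Consider

```
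m := K | 0
u := s + (K - m) | t + m
```

We would like $u$ to equal $s$ if $m$ took its first branch, and $t$ otherwise. If the two choices agree, it does. If they disagree, then $u\ge K$. So $u$ is always an upper estimate of the desired value, and it is exact with positive probability. Any number of later assignments can guess the same $m$.

Upper estimates survive further computation as long as they are read with non-negative coefficients. We first bring the evaluation of functions in $\mathcal E$ into that form.

### 3.1 Non-Negative Difference Tables

Let $\nabla_jp(z)=p(z)-p(z-\mathbf 1_j)$, and let $\nabla^\alpha=\prod_j\nabla_j^{\alpha_j}$ for $\alpha\in\mathbb N^J$. Given an integer $B\ge1$, put $\kappa(z)=B\,\Gamma^{|z|}$. The *table* of a term $p(z)\gamma^z$ with $\gamma\in\mathcal B$ and $\deg p\le d$ consists of the functions
$$w_\alpha(z)=\gamma^z\,\nabla^\alpha p(z)+2^{-|\alpha|-1}\kappa(z).$$
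For $|\alpha|=d+1$, this is just $2^{-d-2}\kappa(z)$. Define
$$\varepsilon_{\alpha j}=2^{-|\alpha|-1}\Big(\frac12-\frac{\gamma_j}{\Gamma}\Big)\ge0.$$

**Lemma 2 (Table recurrence).** For every $B$ above a threshold computable from $p$, and for all $z\in\mathbb N^J$, $j\in J$ and $|\alpha|\le d$,
$$w_\alpha(z+\mathbf 1_j)=\gamma_j\,w_\alpha(z)+w_{\alpha+\mathbf 1_j}(z+\mathbf 1_j)+\varepsilon_{\alpha j}\,\kappa(z+\mathbf 1_j),\tag{2}$$
$$0\le w_\alpha(0)\le w_\alpha(z)\le\kappa(z).\tag{3}$$

*Proof.* Let $z'=z+\mathbf 1_j$. Multiply the identity $\nabla^\alpha p(z')=\nabla^\alpha p(z)+\nabla^{\alpha+\mathbf 1_j}p(z')$ by $\gamma^{z'}=\gamma_j\gamma^z$. This gives the part of (2) that involves $p$. The multiples of $\kappa$ agree because $\kappa(z)=\kappa(z')/\Gamma$.

We have $\gamma^z\le(\Gamma/2)^{|z|}$, and every polynomial is bounded in absolute value on $\mathbb N^J$ by a computable multiple of $2^{|z|}$. So for $B$ above a computable threshold, $|\gamma^z\nabla^\alpha p(z)|\le2^{-d-1}\kappa(z)$ for all $z$ and $\alpha$. This gives $0\le w_\alpha\le\kappa$. Since $\gamma_j\ge1$, equation (2) now shows that $w_\alpha$ is non-decreasing in each coordinate. ∎

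### 3.2 The Evaluator

Fix a finite list of functions from $\mathcal E$. Form one table for each listed function and each $\gamma\in\mathcal B$, using a common $B$ that is large enough for all of them. The *evaluator* is the homogeneous body in Figure 2.

> 1. $K^\circ:=K^\circ$, and $u^\circ_\alpha:=u^\circ_\alpha$ for each table and each $|\alpha|\le d$.
> 2. $K:=\Gamma K\ \mid\ K^\circ$.
> 3. $m_r:=K\ \mid\ 0$, for $r=1,\dots,b$.
> 4. For each table and each $|\alpha|\le d$, in order of decreasing $|\alpha|$, assign to $u_\alpha$ one of
>    - branch $j$, for each $j\in J$: $\quad\gamma_j u_\alpha+u_{\alpha+\mathbf 1_j}+\varepsilon_{\alpha j}K+\Delta_j$,
>    - the reset branch: $\quad u^\circ_\alpha+2(K-K^\circ)$.

*Fig. 2. The evaluator.*

For $|\beta|=d+1$, the symbol $u_\beta$ abbreviates $2^{-d-2}K$. The penalty $\Delta_j$ is the linear form
$$\Delta_j=\sum_{r:\,j_r=0}m_r+\sum_{r:\,j_r=1}(K-m_r).$$

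Initially $K=B$, $m_r=0$ and $u_\alpha=w_\alpha(0)$. The remaining initial values select one of two modes:

- *Restarting mode:* $K^\circ=B$ and $u^\circ_\alpha=w_\alpha(0)$.
- *One-shot mode:* $K^\circ=0$ and $u^\circ_\alpha=0$.

The coefficients of the listed functions, and $B$, occur only in the initial values.

**Position.** For the analysis we track a *position* $z\in\mathbb N^J\cup\{\bot\}$, which starts at $0$ and is not a program variable. Put $z^\circ=0$ in restarting mode and $z^\circ=\bot$ in one-shot mode. We set $\bot+\mathbf 1_j=\bot$ and let all functions vanish at $\bot$. Then (2) also holds at $\bot$, and in both modes
$$K^\circ=\kappa(z^\circ)\le\kappa(z),\qquad 0\le u^\circ_\alpha=w_\alpha(z^\circ)\le w_\alpha(z)\le\kappa(z).\tag{4}$$

In each iteration, define $j^*\in J$ by $j^*_r=1$ if and only if $m_r$ takes its first branch. Then $\Delta_j$ equals $K$ times the Hamming distance between $j$ and $j^*$.

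If $K$ takes its first branch, the iteration is a *step*, and $z$ becomes $z+\mathbf 1_{j^*}$. Otherwise it is a *reset*, and $z$ becomes $z^\circ$. A step is *faithful* if every $u_\alpha$ takes branch $j^*$. A reset is *faithful* if every $u_\alpha$ takes the reset branch.

**Output.** For a listed function $R$, let $\langle R\rangle$ be the sum of $u_0-K/2$ over the tables of $R$. This is a linear form in the program variables. A state is *exact* if $u_\alpha=w_\alpha(z)$ throughout all tables. In an exact state, $\langle R\rangle=R(z)$.

**Theorem 1 (Correctness of the evaluator).** In both modes:

1. After any sequence of choices, $K=\kappa(z)$ and $u_\alpha\ge w_\alpha(z)$. Hence $\langle R\rangle\ge R(z)$.
2. The state is exact initially, after every faithful reset, and after every faithful step from an exact state.

*Proof.* The equality $K=\kappa(z)$ is immediate. For the inequalities, use induction on the iterations and, within an iteration, on the order of the assignments. Primes denote new values. By the induction hypothesis and (4), every summand of every branch in line 4 is non-negative. There are five cases.

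- *Step, branch $j^*$.* Here $\Delta_{j^*}=0$. The induction hypothesis and (2) give $u'_\alpha\ge w_\alpha(z')$, with equality if the values read are exact.
- *Step, branch $j\ne j^*$.* Here $u'_\alpha\ge\Delta_j\ge K'\ge w_\alpha(z')$.
- *Step, reset branch.* Since $K'=\Gamma K\ge2K^\circ$, we get $u'_\alpha\ge2(K'-K^\circ)\ge K'\ge w_\alpha(z')$.
- *Reset, branch $j$.* Here $u'_\alpha\ge\gamma_ju_\alpha\ge w_\alpha(z)\ge w_\alpha(z^\circ)$.
- *Reset, reset branch.* Here $K'=K^\circ$, so $u'_\alpha=w_\alpha(z^\circ)$.

This proves the first claim. The first and last cases also prove the second. ∎

### 3.3 A One-Shot Zero Test

We next add a variable that remembers whether the position was a zero of $Q_e$ at the first reset. Put $\mu=2\Gamma\ge4$ and
$$P_j(z)=Q_e(z)-\mu\,Q_e(z-\mathbf 1_j)\in\mathcal E\qquad(j\in J).$$
The *zero test* is the one-shot evaluator for the list $(P_j)_{j\in J}$, followed by
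$$D:=\mu D+\langle P_j\rangle+\Delta_j\qquad\text{(one branch for each }j\in J),$$
with initial value $D_0=Q_e(0)$. As in Lemma 2, we enlarge $B$ so that $Q_e-P_j\le\kappa$ on $\mathbb N^J$ for all $j$. A faithful step now also requires $D$ to take branch $j^*$.

Let $\tau$ be the number of steps before the first reset, and let $\zeta$ be the position after these steps. Then $|\zeta|=\tau$ and $\mathbb P(\tau=t)=2^{-t-1}$.

**Lemma 3 (Correctness of the zero test).**

1. $K_i\ge1$ for $i\le\tau$, and $K_i=0$ for $i>\tau$.
2. $D_i\ge0$ for all $i$. Moreover, $D_\tau\ge Q_e(\zeta)$, and $D_{i+1}\ge\mu D_i$ for $i\ge\tau$.
3. If the first $\tau+1$ iterations are faithful and $Q_e(\zeta)=0$, then $D_i=0$ for all $i>\tau$, whatever the later choices are.

*Proof.* The first claim follows from $K=\kappa(z)$.

For the second, we show by induction that $D\ge Q_e(z)\ge0$ up to iteration $\tau$. If $D$ takes branch $j^*$, then Theorem 1 gives
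$$D'\ge\mu Q_e(z)+P_{j^*}(z')=Q_e(z').$$
If it takes another branch $j$, then $D'\ge P_j(z')+\kappa(z')\ge Q_e(z')$. From iteration $\tau+1$ on, the position is $\bot$. Then $\langle P_j\rangle\ge0$ and $\Delta_j=0$, so $D'\ge\mu D$.

For the third claim, the displayed inequality is an equality along faithful steps from the initial state. So $D_\tau=0$. The faithful reset then leaves every variable equal to zero, and a homogeneous body never leaves that state. ∎

## 4 Lower Bounds for Termination Analysis

A *uniform family* $(\mathcal L_e)_{e\in\mathbb N}$ consists of linear loops with the same body and the same guard. Their initial values are computable from $e$ and satisfy the guard.

### 4.1 Almost Sure Termination (AST)

The loop below draws a threshold $n$ once, and then searches forever for a position where $R_e$ is far below $-n$. A doubling variable, as in Figure 1c, lets us express the outcome of the search through a martingale.

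**Theorem 2 (Hardness of AST).** There is a uniform family with a martingale guard such that $\mathcal L_e$ is AST if and only if $W_e$ is infinite. The same equivalence holds for a uniform family whose guard has constant drift $1$. In particular, AST of linear loops is $\Pi^0_2$-complete.

*Proof.* Take the restarting evaluator for $R_e$, followed by
$$f:=f\mid0,\qquad n:=n+f,$$
with $f_0=n_0=1$. Scale this homogeneous body by $\lambda=1/\Gamma$. Let $v_i$ be the resulting state. We call $\lambda^{-i}v_i$ the *unscaled state*; by Lemma 1, Theorem 1 applies to it.

Let $q$ be the linear form $\langle R_e\rangle+n$. After scaling, all mean multipliers are at most $1/2$. So the matrix $M$ of Lemma 1 has spectral radius at most $1/2$, and
$$h(v)=\sum_{t\ge1}q(M^tv)=q\big((I-M)^{-1}Mv\big)$$
is a rational linear form that does not depend on $e$. It satisfies
$$h(v)=q(Mv)+h(Mv),\qquad h(v_i)=\sum_{t\ge1}\mathbb E\big(q(v_{i+t})\mid\mathcal F_i\big).\tag{5}$$
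No other variable of $v$ reads $n$, so the coefficient of $n$ in $h$ is $\sum_{t\ge1}\lambda^t>0$.

Append the assignment
$$A:=2A+q\ \mid\ q,\qquad A_0=1+|h(v_0)|,$$
and use the guard $G=A+h>0$. We have $\mathbb E(A_{i+1}\mid\mathcal F_i)=A_i+q(Mv_i)$. By the first identity in (5), the drift of $G$ is identically zero.

Call a faithful reset *clean* if every $m_r$ takes the branch $0$. A clean reset returns the unscaled evaluator to its initial state.

*Case 1, $W_e$ is finite.* By (1), there is an integer $n^*\ge1$ with $R_e+n^*>0$ everywhere. With positive probability, the first $n^*$ iterations are clean resets in which $f$ and $A$ take their first branches.

During these iterations $q>0$, so $A_i\ge A_0$. The unscaled state differs from $v_0$ only by a larger value of $n$, so $h(v_i)\ge\lambda^ih(v_0)\ge-|h(v_0)|$. Hence $G_i\ge1$ throughout.

From then on, the unscaled value of $n$ is at least $n^*$. By Theorem 1, $q$ is positive after every possible continuation. Therefore $A$ stays positive, and $h$ stays non-negative by (5). The guard never fails, so $\mathcal L_e$ is not AST.

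*Case 2, $W_e$ is infinite.* Condition on all choices of $f$, which are independent of the other choices. Almost surely $f$ becomes zero, and from then on the unscaled value of $n$ is a constant $\bar n$. Let $\bar v$ be the unscaled state after a clean reset in this period. It depends only on $e$ and $\bar n$. By (1), there is $z\ne0$ with
$$2\Gamma\,(R_e(z)+\bar n)+\bar n+h(\bar v)\le0.\tag{6}$$

Consider the following block of $|z|+2$ iterations:

1. a faithful reset;
2. $|z|$ faithful steps leading to $z$, in the last of which $A:=q$;
3. a clean reset in which $A:=2A+q$.

Suppose the block is executed after $f$ has become zero, and ends at iteration $i$. By Theorem 1, whatever the state before the block was,
$$A_{i-1}=\lambda^{i-1}(R_e(z)+\bar n),\qquad v_i=\lambda^i\bar v,\qquad q(v_i)=\lambda^i\bar n.$$
So $G_i$ equals $\lambda^i$ times the left-hand side of (6), and $T\le i$.

The block has a fixed positive probability, and disjoint intervals of iterations are independent. It therefore occurs almost surely, and $\mathcal L_e$ is AST.

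*Drift $1$.* Append $Y:=2Y+2\mid0$ with $Y_0=0$, and use the guard $G+Y>0$. Its drift is $1$. Case 1 is unchanged because $Y\ge0$. In Case 2, also require $Y:=0$ in the last iteration of the block. ∎

### 4.2 Positive Almost Sure Termination (PAST)

Algorithm 3 of [13] implements the SM rule. It reports AST whenever the drift is identically zero and some combination of branches changes $G$ by a negative constant. We show that this certificate does not make PAST any easier.

In the loop below, finding a zero of $Q_e$ causes a delay that offsets the small probability of finding it.

**Theorem 3 (Hardness of PAST).** There is a uniform family with a martingale guard such that:

1. every $\mathcal L_e$ is AST, and Algorithm 3 of [13] reports this;
2. $\mathcal L_e$ is PAST if and only if $W_e$ is finite.

The equivalence in (2) also holds for a uniform family whose guard has drift $-2^{-i-1}$ at iteration $i$. In particular, PAST of linear loops is $\Sigma^0_2$-complete.

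*Proof.* Take the zero test scaled by a factor $\Lambda$, and let $S$ be the linear form $D+K$ in the scaled variables. Append
$$x:=x-1+S\ \mid\ x-1-S\ \mid\ x-1,\qquad Y:=2Y+3\ \mid\ 0\ \mid\ Y,$$
with $x_0=1$ and $Y_0=0$. The guard is $G=x+Y>0$.

Choose $\Lambda$ to be the number of combinations of branches in one iteration of the whole body. This number does not depend on the scaling, and each combination has probability $1/\Lambda$.

The drifts of $x$ and $Y$ are $-1$ and $+1$, so the guard is a martingale. The two third branches together change $G$ by $-1$. Hence Algorithm 3 of [13] reports AST.

Always $Y\ge0$. By Lemmas 1 and 3, we have $S_i\ge\Lambda^i$ for $i\le\tau$, and
$$S_{i+1}\ge4S_i,\qquad S_i\ge4^{\,i-\tau}Q_e(\zeta)\ge0\qquad\text{for }i>\tau.\tag{7}$$

*Upper bound on $T$.* All updates are affine. So there is an integer $C\ge2$, depending on $e$, with $|x_i|+1\le C^{i+1}$ for all $i$ and all choices. Put $X=C^{\tau+2}$.

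Call an iteration *losing* if both $x$ and $Y$ take their second branches. If $i>\tau$ and iteration $i+1$ is losing, then (7) gives
$$G_{i+1}\le x_{\tau+1}-(i-\tau)+\sum_{t=\tau+2}^{i}S_t-S_{i+1}\le X-1-(i-\tau)-\tfrac12S_{i+1}.$$
So $G_{i+1}\le-1$ as soon as $i-\tau\ge X$ or $S_{i+1}\ge2X$. If $Q_e(\zeta)\ge1$, then by (7) the second condition holds whenever $i-\tau\ge C(\tau+2)$, since $C(\tau+2)\ge\log_2X$. Define
$$N=\begin{cases}\tau+C^{\tau+2}&\text{if }Q_e(\zeta)=0,\\ \tau+C(\tau+2)&\text{otherwise.}\end{cases}$$
Then $G\le-1$ after the first losing iteration beyond $N$.

The number $N$ depends only on the choices of the evaluator. Each iteration is losing with probability $1/9$, independently of those choices and of other iterations. Since $N$ is almost surely finite, $\mathcal L_e$ is AST, and $\mathbb E(T)\le\mathbb E(N)+9$.

If $W_e$ is finite, then $\tau=|\zeta|$ is bounded on the event $Q_e(\zeta)=0$. As $\mathbb E(\tau)<\infty$, we get $\mathbb E(N)<\infty$, and $\mathcal L_e$ is PAST.

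*Lower bound on $T$.* Let $z$ be a zero of $Q_e$. Consider the event that the run begins with $|z|$ faithful steps to $z$ and a faithful reset, while $x$ takes its first branch throughout. Its probability is at least $\Lambda^{-|z|-1}$.

On this event, $x_i\ge\Lambda^i$ for $i\le|z|$. Afterwards $S=0$ by Lemma 3, so $x$ decreases by exactly one per iteration. Since $G\ge x$, we get $T\ge\Lambda^{|z|}$.

The events for different zeros are disjoint, and each contributes at least $1/\Lambda$ to $\mathbb E(T)$. If $W_e$ is infinite, then $\mathbb E(T)=\infty$.

*Negative drift.* Append $g:=g/2$ with $g_0=1$, and use the guard $G+g>0$. Its drift is $-2^{-i-1}$. Both bounds on $T$ remain valid because $G\le G+g\le G+1$. ∎

**Corollary 1 (No complete certificates).** Consider any of the properties AST, non-AST, PAST and non-PAST. No sound system of finite, algorithmically checkable certificates for that property covers all linear loops with a martingale guard that have it.

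*Proof.* Enumerating certificates would make $\{e:W_e\text{ is infinite}\}$ or its complement recursively enumerable, by Theorem 2 or Theorem 3. Neither set is. ∎

### 4.3 Bounded Differences

A loop whose guard holds initially and is a martingale with bounded differences is never PAST. Otherwise optional stopping would give $0<G_0=\mathbb E(G_T)\le0$. Whether such a loop is AST remains undecidable.

**Theorem 4 (Hardness of AST under bounded differences).** There is a uniform family with a martingale guard such that every $\mathcal L_e$ has bounded differences, and $\mathcal L_e$ is AST if and only if $W_e$ is empty.

*Proof.* Scale the zero test by $1/\mu$, and let $S=D+K$ in the scaled variables. Append
$$x:=x+S\ \mid\ x-S\ \mid\ x,\qquad x_0=1,$$
with guard $x>0$. The drift is identically zero.

All multipliers of the scaled evaluator are at most $1/2$. By induction along the order of the variables, each of its variables is $O((3/4)^i)$, uniformly over all choices. The variable $D$ now has multiplier $1$ and increments of size $O((3/4)^i)$. So $S$ is bounded, and $x$ has bounded differences.

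Suppose $Q_e$ has a zero. With positive probability, the run moves faithfully to that zero and resets faithfully, while $x$ takes its third branch. By Lemma 3, $S=0$ from then on. So $x$ remains $1$, and the loop is not AST.

Suppose $Q_e$ has no zero. By Lemma 3, $S_i\ge\mu^{-\tau}>0$ for all $i>\tau$. Almost surely $x$ takes its first branch infinitely often, so $(x_i)$ does not converge. The stopped martingale $x_{\min(i,T)}$ is bounded below, so it converges almost surely. Hence $T<\infty$ almost surely. ∎

### 4.4 Asymptotic Bounds

Amber checks the conditions of its rules through bounding functions. In [13], a monotone function $l$ of constant sign is a *lower bounding function* for $H$ if there is $c>0$ with $\mathbb P(c\,l(i)\le H_i\mid T>i)=1$ for all large $i$. Valid bounding functions cannot be recognised, even when they are constant.

**Theorem 5 (Hardness of bounding functions).** There are a uniform family and a fixed linear form $H$ such that the constant $-1$ is a lower bounding function for $H$ in $\mathcal L_e$ if and only if $W_e$ is finite. This property is therefore $\Sigma^0_2$-complete on the family.

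*Proof.* Take the restarting evaluator for $R_e$ with the guard $K>0$, which never fails. Let $H=\langle R_e\rangle$.

If $R_e$ is bounded below, then so is $H$, by Theorem 1. Otherwise, for any $c>0$ choose $z$ with $R_e(z)<-c$. For every $i\ge|z|$, a sequence of $i-|z|$ faithful resets and $|z|$ faithful steps to $z$ has positive probability and gives $H_i<-c$. The claim now follows from (1). ∎

## 5 Related Work

**Hardness of probabilistic termination.** Kaminski and Katoen [9] determined the complexity of AST and PAST for a Turing-complete language. Our results attain their bounds for a given input with a single triangular affine loop. Müllner, Moosbrugger and Kovács [14] prove hardness results for computing strongest polynomial and moment invariants of loops. We know of no earlier undecidability result for termination of linear Prob-solvable loops, with or without a martingale guard.

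**Proof rules and decidable classes.** The rules automated in [13] build on [3,4,11]. Giesl, Giesl and Hark [6] decide AST and PAST for loops with constant increments and a linear guard. Meyer and Giesl [12] decide PAST on all inputs for linear loops that choose between two commuting diagonalizable matrices. Winkler and Kovács [19] prove PAST for a class of random walks with polynomially growing steps, which includes martingale guards with unbounded differences. Theorem 3 shows that no algorithm extends such results to all linear loops with martingale guards.

**Shared coins.** When one choice selects an entire matrix, undecidability of reachability questions is classical. The threshold problem for probabilistic automata is an example [15]. Bell [2] proves undecidability for polynomially ambiguous automata by encoding Diophantine equations in triangular matrices, which is the closest precedent for our evaluator. Undecidability of mortality has recently been announced even for $2\times2$ integer matrices [16]. These problems use a shared choice and lie on the first level of the arithmetical hierarchy.

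**Techniques.** Adding a large common term to make a computation non-negative goes back to Turakainen [18]. Difference tables, the doubling martingale and the compensator $h$, which solves a Poisson equation, are standard. The new ingredients are the one-sided simulation of Section 3 and its combination with martingale guards.

## 6 Conclusion

Linear Prob-solvable loops have no conditionals, no cyclic dependencies and no products of variables. Nevertheless, AST and PAST on a given input are as hard for them as for arbitrary probabilistic programs, even when the guard is a martingale. Better witnesses and sharper bounds can enlarge the set of loops that Amber handles, but they cannot give a complete analysis of any of the four classes in Table 1.

Two questions remain open. First, our loops have a fixed but large number of variables, and we do not know the least number that gives undecidability. Second, Theorem 4 shows only $\Pi^0_1$-hardness, so the exact complexity of AST for martingale guards with bounded differences is not determined.
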